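# Batched Experimental Designs for Heteroskedastic Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments usually run in a few batches, and an efficient design depends on noise variances that are unknown at the start. Consider $K$ arms in $\mathbb R^d$ with responses $y=x^\top\theta^*+\eta$, where $\eta$ is Gaussian with variance $x^\top\Sigma^*x$, the matrix $\Sigma^*\succeq0$ is unknown, and the variances differ by a factor of at most $\kappa$. For every number of batches $r$ and all $d\ge320$, $K\ge d^2$ and $\kappa\ge5$, we determine the worst-case number of samples needed to estimate every variance to relative error $1/2$. Up to factors polylogarithmic in $K$, it is

$$d^2\max\Big\{1,\ \min\Big\{\kappa^{2/r},\ (K/d^2)^{1/r},\ (K/d^{2+h})^{1/(r-h)}\Big\}\Big\},\qquad h=\lfloor (r-1)/2\rfloor .$$

The third term comes from positive semidefiniteness and is absent for general linear variance models. For large $d$ and $\kappa\gtrsim\log d$, the same expression is, up to such factors, the additive price of unknown variances when $d$ means are estimated to a fixed precision in $r+1$ batches. The lower bound extends to best-arm and level-set identification in $r+1$ batches.

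## 1 Introduction

When some measurements are much noisier than others, a good design concentrates on the informative quiet ones. The experimenter seldom knows which these are, so a pilot study comes first. In clinical trials, field studies and online tests, each stage of data collection can take weeks. The number of stages then matters as much as the number of samples.

Weltz et al. [1] study this problem when the variance is a quadratic form in the measurement vector. Their pilot, HEAD, is non-adaptive. It lets them nearly match the known-variance complexity of best-arm and level-set identification, at an additive cost of order $d^2\kappa^2$ up to a logarithm. They ask for a lower bound that accounts for the variances being unknown. Their result also leaves a practical question: what would a second or third pilot batch save? This paper determines the cost of the pilot for every number of batches, up to logarithms and in the parameter range stated above.

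### 1.1 Problem Setting

The learner knows a finite set of arms $\mathcal X$. Pulling $x\in\mathcal X$ returns an independent sample

$$y=x^\top\theta^*+\eta,\qquad \eta\sim\mathcal N(0,v_x),\qquad v_x=x^\top\Sigma^*x>0 ,$$

where $\theta^*$ and $\Sigma^*\succeq0$ are unknown. Let $\mathcal C(d,K,\kappa)$ be the class of instances with dimension at most $d$, at most $K$ arms, and $\max_xv_x/\min_xv_x\le\kappa$. We allow $\kappa=\infty$.

An *$r$-batch algorithm* submits at most $r$ lists of pulls. Each list, including its length, may depend on earlier batches and on internal randomness. The goal of the pilot, as in [1], is

$$|\widehat v_x-v_x|\le v_x/2\quad\text{for all }x\in\mathcal X. \tag{1}$$

Let $N_r(d,K,\kappa)$ be the least $N$ for which some $r$-batch algorithm, on every instance in $\mathcal C(d,K,\kappa)$, has probability at least $0.9$ of achieving (1) within $N$ samples. Put $h=\lfloor(r-1)/2\rfloor$ and

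$$q_r=\max\Big\{1,\ \min\Big\{\kappa^{2/r},\ (K/d^2)^{1/r},\ (K/d^{2+h})^{1/(r-h)}\Big\}\Big\}. \tag{2}$$

Throughout, $K\ge\max\{2,d^2\}$. The letters $c,C$ denote positive absolute constants, and $\widetilde O,\widetilde\Theta$ hide fixed powers of $\log K$.

### 1.2 Batches Change the Cost of Unknown Variance

Take $K=d^4$ and leave $\kappa$ unrestricted. The table shows the optimal number of samples, up to logarithms. Its second row treats the variance as an arbitrary linear function of $d^2$ known features, which is how HEAD views $\Sigma^*$.

| Batches | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Variance $x^\top\Sigma^*x$ with $\Sigma^*\succeq0$ | $d^4$ | $d^3$ | $d^{5/2}$ | $d^{7/3}$ | $d^2$ |
| Linear variance model with $d^2$ parameters | $d^4$ | $d^3$ | $d^{8/3}$ | $d^{5/2}$ | $d^{12/5}$ |

In the first row, five batches do as well as a fully sequential experiment. In the second row, no constant number of batches does.

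The difference comes from a gap between prediction and certification. From $n$ random arms, one can *predict* a semidefinite form to within a constant factor on all but a fraction $\widetilde O(d/n)$ of the arms. Linear regression *certifies* the variances on all but a fraction $\widetilde O(d^2/n)$. We show that one more batch can locate the mispredicted arms. Some of the progress therefore arrives in pairs of batches, which explains the floor in $h$.

### 1.3 Paper Contributions

1. **The Tradeoff Between Batches and Samples.** For all $r\ge1$, $d\ge320$, $K\ge d^2$ and $\kappa\ge5$, we prove $N_r(d,K,\kappa)=\widetilde\Theta(d^2q_r)$ (Theorems 3.1 and 3.2). We also find the tradeoff for general linear variance models, which can be polynomially worse (Proposition 3.3).

2. **The Price of Unknown Variances in Batched Experiments.** We show that an experimenter cannot avoid this cost by skipping variance estimation. An algorithm with $r+1$ batches that stays within a factor $L\le c\min\{\kappa,d/\log d\}$ of the known-variance complexity must pay an additive $c\,d^2q_r/(L^3\log^2K)$ (Theorem 4.1). This holds for fixed-precision estimation, best-arm identification and level-set identification. For fixed-precision estimation we match it, up to logarithms, with the same number of batches. For the identification problems, an $r$-batch pilot replaces the term $d^2\kappa^2$ of [1] by $d^2q_r$ (Theorem 4.2).

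## 2 Related Work

**Experimental Design with Unknown Variances.** The closest work is [1], which builds on the transductive framework of Fiez et al. [2]. Structured variances also appear in active regression [3] and policy evaluation [4]. Fontaine et al. [5] study sequential A-optimal design with a separate variance for each arm. Ezer et al. [6] obtain variance-dependent regret bounds for random coefficients, which induce the quadratic model, and Zhao et al. [7] study variances that change over time. We are not aware of an earlier tradeoff between batches and samples for the quadratic variance model.

**Learning with Limited Adaptivity.** Two-stage sampling with an unknown variance goes back to Stein [8]. In stochastic bandits, $O(\log\log T)$ batches suffice for near-minimax regret over $T$ steps [9, 10], and round complexity has also been studied for best-arm identification [11]. Those batches are spent learning means or context distributions. Our lower bound holds even when the gap is known. Its nested construction is in the spirit of the batched optimization bounds of Duchi, Ruan and Yun [12].

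**Techniques.** Repeatedly shrinking an upper bound on the variances resembles recursive preconditioning in private covariance estimation [13]. Sampling at random and discarding what can be inferred follows Kane et al. [14], and our leave-one-out bound is of the kind used by Cohen et al. [15]. Random projection as a tool for generalization is due to Arriaga and Vempala [16]. Our verification step is a linear-algebraic analogue of expander decomposition and pruning [17]. The lower bound reuses coordinates across scales as in Assouad's embedding [18].

## 3 Batched Variance Estimation

Algorithm 1, PACE (Predict And Certify Estimation), keeps a set of unresolved arms and an upper bound on the variance of each. It needs no knowledge of the scale of the noise.

**Notation.** Let $M=d(d+1)/2$ and $\Lambda=\log(4K/\delta)$. Write $\phi_x$ for $xx^\top$ viewed as a vector in $\mathbb R^M$, so that $v_x$ is linear in $\phi_x$. For $V\succeq0$, let
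$$\|\xi\|_{V^{-1}}^2=\inf\{a\ge0:\xi\xi^\top\preceq aV\}.$$
This equals $\xi^\top V^+\xi$ on the range of $V$ and is infinite elsewhere.

**General Approach.** A *probe* of $x$ consists of $2b$ pairs of pulls, where $b=\lceil C_2\Lambda\rceil$. Each pair gives $(y-y')^2/2\sim v_x\chi_1^2$, whatever $\theta^*$ is. Averaging the first $b$ and the last $b$ values gives independent estimates $s,s'\sim v_x\chi_b^2/b$. From the probes $(x_i,s_i,s_i')$ of a batch, compute

$$V=\sum_i\frac{\phi_{x_i}\phi_{x_i}^\top}{s_i^2},\qquad \widehat v(x)=\phi_x^\top V^+\sum_i\frac{\phi_{x_i}s_i'}{s_i^2},\qquad w(x)=\|\phi_x\|_{V^{-1}}. \tag{3}$$

With high probability $|\widehat v(x)-v_x|\le w(x)$. An arm is resolved once $w(x)\le\widehat v(x)/3$.

> **Algorithm 1: PACE**
>
> **Input:** $\mathcal X$, $r$, $\delta$, and $q\in[2,K]$.
>
> Set $n=\lceil C_1d^2q\Lambda^3\rceil$ and $U_0=\mathcal X$. Let $u_0$ be any positive constant function.
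>
> **For** $t=1,\dots,\min\{r,\lceil\log_2K\rceil\}$, while $U_{t-1}\ne\emptyset$:
>
> 1. Submit the following probes as one batch.
>    - **(G)** The $n$-point design of Lemma A.1 for the vectors $\phi_x/u_{t-1}(x)$, $x\in U_{t-1}$.
>    - **(R)** $n$ independent uniform draws from $U_{t-1}$.
>    - **(V)** If $t\ge2$, let $R_t=\{x\in U_{t-1}:u_{t-1}(x)\le10n\,p_{t-1}(x)\}$. Partition $R_t$ by Lemma C.2, with vectors $\phi_x/p_{t-1}(x)$ and $\gamma=(100n^3K)^{-1}$. Take $n$ independent uniform draws from each piece.
>    - **(F)** If $|U_{t-1}|\le n$, probe each of its arms 20 times.
> 2. Compute $\widehat v_t$ and $w_t$ by (3). For each $x\in U_{t-1}$ with $w_t(x)\le\widehat v_t(x)/3$, output $\widehat v_x=\widehat v_t(x)$. The other arms form $U_t$.
> 3. Let $A_t=\sum_{i\in(\mathrm R)}x_ix_i^\top/s_i$ and $u_t(x)=\min\{4w_t(x),\ 2n\|x\|_{A_t^{-1}}^2\}$.
> 4. Find $\Sigma_t\succeq0$ with $s_i/2\le x_i^\top\Sigma_tx_i\le2s_i$ at all probes in (R), taking $\Sigma_t=0$ if there is none. Set $p_t(x)=x^\top\Sigma_tx$.

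**Experimental Design for Each Batch.** Each term in the minimum in (2) corresponds to one kind of probe.

- The probes (G) divide every upper bound by $\sqrt q$.
- The probes (R) divide the number of unresolved arms by $q$.
- The probes (V) check the predictor fitted in the previous batch. Over these two batches, the number of unresolved arms falls by a factor $dq$.

The last step is the delicate one. A G-optimal design weighted by the predictor may depend on exactly the arms that are mispredicted. The partition in (V) ensures that deleting any set of arms harms at most as many others.

**Theorem 3.1.** *Let $K\ge\max\{2,d^2\}$, $r\ge1$ and $\delta\in(0,1)$. For suitable absolute constants $C_1,C_2$, PACE with $q=\max\{2,q_r\}$ achieves (1) with probability at least $1-\delta$ on every instance in $\mathcal C(d,K,\kappa)$. It uses at most $r$ batches and $O(d^2q_r\Lambda^6)$ samples.*

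**Theorem 3.2.** *For all $r\ge1$, $d\ge320$, $K\ge d^2$ and $\kappa\ge5$,*
$$N_r(d,K,\kappa)\ge c\,d^2q_r/\log^2K .$$

The proofs are in Appendices C and D.

**Theoretical Comparison of Variance Estimation Methods.** Three special cases follow by evaluating (2).

- One batch costs $\widetilde\Theta(\min\{d^2\kappa^2,K\})$. The better of HEAD and probing every arm is therefore optimal among non-adaptive methods, up to logarithms. A second batch reduces $\kappa^2$ to $\kappa$.
- Fix an integer $j\ge2$, let $K=d^j$ and $\kappa=\infty$, and let $d$ grow. Then $\widetilde O(d^2)$ samples suffice if and only if $r\ge2j-3$.
- Fix $d\ge320$, let $K=\lceil d^2\kappa^2\rceil$, and let $\kappa$ grow. A sample size polylogarithmic in $\kappa$ is possible if and only if $r=\Omega(\log\kappa/\log\log\kappa)$.

The next result shows that the third term in (2) cannot be obtained from linearity alone.

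**Proposition 3.3.** *Suppose only that the positive variances $v_x$ are an unknown linear function of known features $\phi_x\in\mathbb R^M$. For $M\ge162$, $K\ge M$ and $\kappa\ge5$, the worst-case $r$-batch complexity of (1) is $\widetilde\Theta\big(M\min\{\kappa^2,K/M\}^{1/r}\big)$.*

## 4 Batched Experimentation with Covariates

We now turn to inference about $\theta^*$. Let $\mathcal Z\subset\mathrm{span}(\mathcal X)$ be finite, and let $A(\lambda)=\sum_x\lambda_xxx^\top/v_x$ for a distribution $\lambda$ on $\mathcal X$. We consider three objectives, each with its known-variance complexity $\psi^*$.

1. *Fixed-Precision Estimation* (EST). Estimate every $z^\top\theta^*$ to within a given $\varepsilon$. Here $\psi^*=\min_\lambda\max_z\|z\|^2_{A(\lambda)^{-1}}/\varepsilon^2$.
2. *Best-Arm Identification* (BAI). Find the unique maximizer $z^*$ of $z^\top\theta^*$. Here $\psi^*=\min_\lambda\max_{z\ne z^*}\|z^*-z\|^2_{A(\lambda)^{-1}}/((z^*-z)^\top\theta^*)^2$.
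3. *Level-Set Identification* (LS). Find $\{z:z^\top\theta^*>\alpha\}$. Here $\psi^*=\min_\lambda\max_z\|z\|^2_{A(\lambda)^{-1}}/(z^\top\theta^*-\alpha)^2$.

The *gaps* are $(z^*-z)^\top\theta^*$, $z\ne z^*$, for BAI and $|z^\top\theta^*-\alpha|$ for LS. Let $\Delta>0$ be the smallest gap.

### 4.1 Optimal Sample Complexities

**Definition 4.1.** An algorithm has *factor $L$ and price $P$* on a class if, on each instance, with probability at least $0.9$ it is correct and uses at most $L\psi^*+P$ samples.

**Theorem 4.1.** *Let $d\ge320$, $K\ge d^2$ and $1\le L\le c\min\{\kappa,d/\log d\}$. Consider any of the three objectives on $\mathcal C(d,K,\kappa)$ with $|\mathcal Z|\le d$. Every $(r+1)$-batch algorithm with factor $L$ has price*
$$P\ge\frac{c\,d^2q_r}{L^3\log^2K}.$$
*For BAI and LS, this holds even if $\Delta$ is known.*

**Remark 4.1.** The algorithm need not estimate variances at all. Theorem 4.1 thus gives, for each number of batches, a lower bound of the kind requested in [1, Remark 4.2].

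### 4.2 Batched Designs with Unknown Heteroskedastic Variance

**Theorem 4.2.** *Let $K\ge\max\{2,d^2\}$ and $\delta\in(0,1/2]$. For each objective, there is an algorithm that on $\mathcal C(d,K,\kappa)$, with probability at least $1-\delta$, is correct and satisfies the following bounds.*

*(i) For EST, it uses at most $r+1$ batches and $6\psi^*\log(4|\mathcal Z|/\delta)+O(d^2q_r\Lambda^6)$ samples.*

*(ii) For BAI and LS with all gaps at most 2, put $H=\lceil\log_2(4/\Delta)\rceil$. It uses at most $r+H$ batches and*
$$O\big(\psi^*H\log(H|\mathcal Z|/\delta)+d^2H+d^2q_r\Lambda^6\big)\ \text{ samples.}$$

**Remark 4.2.** For EST with $|\mathcal Z|\le d$, part (i) has factor $L=6\log(40d)$. If $d\ge C$ and $\kappa\ge C\log d$, the optimal price for this factor is therefore $\widetilde\Theta(d^2q_r)$. Part (ii) spends $H$ batches adapting to unknown gaps, as [1] does. For BAI and LS, our upper and lower bounds consequently concern different total numbers of batches.

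**Algorithm Overview.** Both algorithms first run PACE. For EST, one weighted optimal design follows. For BAI and LS, the elimination phases of H-RAGE [1] follow. The proofs are in Appendix E.

## 5 Conclusion

Under a quadratic variance model, the cost of a batched pilot is set by the fastest of three processes: shrinking the range of the variances, inferring variances from random arms, and verifying a semidefinite predictor. One family of instances shows that, in dimension at least 320, no algorithm does better by more than logarithmic factors. We have not optimized those factors, and they matter when $K$ is exponential in $d$. The exponents in very small dimension remain open, as does the joint batch complexity of unknown gaps and unknown variances.

## A Background on Experimental Designs

For vectors $\xi_i\in\mathbb R^D$ with $W=\sum_i\xi_i\xi_i^\top$, the *leverages* $\|\xi_i\|^2_{W^{-1}}$ sum to at most $D$. The next two lemmas are standard; compare [19] and [15].

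**Lemma A.1.** *Let $(\xi_x)_{x\in U}$ be finitely many vectors in $\mathbb R^D$, and let $n\ge2D$. Some multiset of $n$ of them satisfies $\|\xi_x\|_{W^{-1}}^2\le2D/n$ for all $x\in U$.*

*Proof.* Work in their span and choose the multiset that maximizes $\det W$. Adding $\xi_x$ multiplies the determinant by $1+a$, where $a=\|\xi_x\|^2_{W^{-1}}$. Removing the vector of least leverage then multiplies it by at least $1-D/(n+1)$. Maximality gives $a\le D/(n+1-D)\le2D/n$. ∎

**Lemma A.2.** *Form $W$ from $n$ independent uniform draws from $U$, and let $1\le j\le n$ be an integer. With probability at least $1-2^{-j}$, all but $42Dj|U|/n$ elements of $U$ satisfy $\|\xi_x\|^2_{W^{-1}}\le1/20$.*

*Proof.* Consider $\lfloor n/j\rfloor+1$ draws. A draw whose squared norm relative to the others exceeds $1/20$ has leverage above $1/21$, so there are at most $21D$ such draws. By exchangeability, $\lfloor n/j\rfloor$ draws leave an expected bad fraction of at most $21Dj/n$. Apply Markov's inequality to $j$ disjoint groups of draws. Additional draws only decrease the norms. ∎

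## B Technical Preliminaries

**Fact B.1** (Bernstein's inequality; [20, Ch. 2]). If the $X_i\sim\chi^2_b/b$ are independent, $a$ is a real vector and $0<s\le1$, then $\mathbb P\big(|\sum_ia_i(X_i-1)|>s\|a\|_2\big)\le2e^{-bs^2/8}$.

**Fact B.2** (matrix Chernoff bound; [21]). If independent $D\times D$ matrices satisfy $0\preceq X_i\preceq\rho I$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ with probability at least $1-De^{-1/(8\rho)}$.

**Fact B.3** ([22]). For any $K$ vectors in a Euclidean space, some linear map into dimension $\lceil C\log(2K)\rceil$ changes each squared norm by a factor in $[1/2,2]$.

**Fact B.4** ([23, 24]). Any $s$ real polynomials of degree at most two in $\nu$ variables realize at most $(Cs)^\nu$ sign patterns in $\{-,0,+\}^s$.

## C Proofs of Variance Estimation: Upper Bound

### C.1 Prediction and Pruning

**Lemma C.1.** *Draw $n$ arms independently and uniformly from $U\subseteq\mathcal X$. With probability at least $1-\delta/(5K)$, the following holds for all $\Sigma\succeq0$. If $x^\top\Sigma x/v_x\in[0.4,2.5]$ at every draw, then $x^\top\Sigma x/v_x\in[0.1,10]$ for all but $Cd\Lambda^2|U|/n$ arms of $U$.*

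*Proof.* Let $j=\lceil C\log(2K)\rceil$. For $Z\in\mathbb R^{j\times d}$, put
$$E_Z=\{x\in U:\|Zx\|^2/v_x\notin[1/5,5]\}.$$
By Fact B.4 there are at most $(CK)^{jd}$ such sets. The draws miss a set of relative size $f$ with probability at most $e^{-fn}$. By a union bound, with the stated probability every missed $E_Z$ has relative size at most $Cd\Lambda^2/n$.

Given $\Sigma$, apply Fact B.3 to the vectors $\Sigma^{1/2}x$. This gives $Z$ with $\|Zx\|^2$ within a factor 2 of $x^\top\Sigma x$ on all of $\mathcal X$. Under the hypothesis, the draws miss $E_Z$. Outside $E_Z$ we have $x^\top\Sigma x/v_x\in[0.1,10]$. ∎

**Lemma C.2.** *Let $(\xi_x)_{x\in R}$ be at most $K$ vectors in $\mathbb R^M$, and let $0<\gamma\le1/2$. Put*
$$\ell=\log(1+1/\gamma),\qquad\Gamma=\gamma\sum_{x\in R}\xi_x\xi_x^\top,\qquad W(T)=\Gamma+\sum_{x\in T}\xi_x\xi_x^\top .$$
*There is a partition of $R$ into at most $\log_2(2K)$ pieces with the following property. For every piece $S$ and every set $E$, there is $S'\subseteq S\setminus E$ with $|S\setminus S'|\le2|S\cap E|$ and*
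$$\|\xi_x\|^2_{W(S')^{-1}}\le8M\ell^2/|S|\qquad\text{for all }x\in S'.$$

*Proof.* Work in the span of the vectors and let $f(T)=\log\det W(T)$. Since $\Gamma\preceq W(T)\preceq e^\ell\Gamma$, the function $f$ varies by at most $M\ell$. Removing $x$ from $T$ decreases $f$ by $-\log(1-\tau)\ge\tau$, where $\tau=\|\xi_x\|^2_{W(T)^{-1}}$.

*The partition.* Starting from $R$, repeatedly remove an element whose current $\tau$ exceeds $2M\ell/|R|$. Fewer than $|R|/2$ elements are removed. The survivors form a piece $S$ with
$$\|\xi_x\|^2_{W(S)^{-1}}\le\tau_0:=2M\ell/|S|\qquad(x\in S).$$
Repeat with the removed set in place of $R$, keeping $\Gamma$ fixed. The remaining set at least halves each time.

*Deletions are cheap.* For $T\subseteq S$, let $\omega_i$ be the eigenvalues of $W(S)^{-1/2}\big(\sum_{x\in T}\xi_x\xi_x^\top\big)W(S)^{-1/2}$. They sum to at most $\tau_0|T|$. They lie in $[0,1-e^{-\ell}]$ because $W(S\setminus T)\succeq e^{-\ell}W(S)$. On this interval, convexity gives $-\log(1-\omega)\le2\ell\omega$. Hence
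$$f(S)-f(S\setminus T)\le2\ell\tau_0|T|. \tag{4}$$

*Pruning.* Starting from $S\setminus E$, repeatedly remove an element whose current $\tau$ exceeds $4\ell\tau_0$, and let $S'$ be what remains. If $j$ elements are removed, then (4) and the monotonicity of $f$ give
$$4\ell\tau_0j\le2\ell\tau_0(|S\cap E|+j).$$
Thus $j\le|S\cap E|$. ∎

### C.2 Proof of Theorem 3.1

A batch contains $O(n\log K)$ probes of $O(\Lambda)$ pulls each, and there are $O(\log K)$ batches. This gives the sample bound. The algorithm does not depend on the value of the constant $u_0$, so in the analysis we take $u_0=\max_xv_x$. We choose $C_1$ large, and then $C_2$ large. Note that $\log n=O(\Lambda+\log C_1)$.

**Good events.** In each batch $t$ we require five events.

- **(E1)** Every probe has $s_i/v_{x_i}\in[0.9,1.1]$.
- **(E2)** $|\widehat v_t(x)-v_x|\le w_t(x)$ for all $x\in U_{t-1}$.
- **(E3)** The conclusion of Lemma A.2, with $j=\lceil C\Lambda\rceil$, holds for the draws (R), both for the vectors $\phi_x/v_x$ and for the vectors $x/\sqrt{v_x}$.
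- **(E4)** The conclusion of Lemma C.1 holds for the draws (R).
- **(E5)** Inequality (8) below holds for every piece in (V).

Each fails with probability at most $\delta/(5K)$ given the past, where (E2) is considered on (E1). For (E1), (E3) and (E4), this follows from Fact B.1 and the two lemmas. Event (E5) is treated in Step 4.

For (E2), the probes (G) put $\phi_x$ in the range of $V$. Thus $\widehat v_t(x)=\sum_ia_is_i'$, where $\sum_ia_i\phi_{x_i}=\phi_x$ and $\sum_ia_i^2s_i^2=w_t(x)^2$. Given the arms and the $s_i$, this sum has mean $v_x$. On (E1) we have $\sum_ia_i^2v_{x_i}^2\le(w_t(x)/0.9)^2$. Apply Fact B.1 with $s=0.9$ and a union bound over $x$.

There are at most $K$ batches, so all the events hold with probability at least $1-\delta$. Assume that they do.

**Step 1: validity.** If $x$ is resolved, then $v_x\ge\widehat v_t(x)-w_t(x)\ge2w_t(x)$, so its estimate satisfies (1). If it is not resolved, then $3w_t(x)>v_x-w_t(x)$. Hence
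$$v_x<4w_t(x)\qquad(x\in U_t). \tag{5}$$
Since $\Sigma^*\succeq0$, we also have $v_x\le\|x\|^2_{A_t^{-1}}\operatorname{tr}(\Sigma^*A_t)\le2n\|x\|_{A_t^{-1}}^2$. Therefore $v_x\le u_t(x)$ on $U_t$.

**Step 2: the upper bounds shrink.** Let $V_G$ be the contribution of (G) to $V$. These probes have $s_i\le1.1u_{t-1}(x_i)$. By Lemma A.1, every $x\in U_{t-1}$ satisfies
$$w_t(x)^2\le\|\phi_x\|^2_{V_G^{-1}}\le\frac{2.42M}{n}u_{t-1}(x)^2\le\frac{u_{t-1}(x)^2}{16q}. \tag{6}$$
By (5) and induction, $v_x<q^{-t/2}\max_{x'}v_{x'}$ on $U_t$. So $U_t=\emptyset$ if $q^{t/2}\ge\kappa$.

**Step 3: progress in one batch.** By (E1) and (E3), all but $CM\Lambda|U_{t-1}|/n$ arms of $U_{t-1}$ satisfy $w_t(x)^2\le1.21v_x^2/20\le v_x^2/16$. These are resolved by (5). Thus
$$|U_t|\le|U_{t-1}|/q. \tag{7}$$
If $|U_{t-1}|\le n$, the probes (F) give the same bound on $w_t$ for every arm, so $U_t=\emptyset$.

**Step 4: progress in two batches.** Let $t\ge2$. Let $E$ be the set of $x\in U_{t-1}$ for which
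$$p_{t-1}(x)/v_x\notin[0.1,10]\qquad\text{or}\qquad u_{t-1}(x)>nv_x .$$
In batch $t-1$, the matrix $\Sigma^*$ was feasible in line 4 by (E1). So $\Sigma_{t-1}$ satisfies the hypothesis of Lemma C.1, and (E4) bounds the first kind of exception. By (E1) and (E3), all but $Cd\Lambda|U_{t-2}|/n$ arms have $\|x\|^2_{A_{t-1}^{-1}}\le1.1v_x/20$, which bounds the second kind. Hence $|E|\le Cd\Lambda^2|U_{t-2}|/n$. Moreover, $U_{t-1}\setminus E\subseteq R_t$.

Write $\xi_x=\phi_x/p_{t-1}(x)$. For $x\in R_t$, (6) gives $V_G\succeq\xi_x\xi_x^\top/(10n)^2$. Averaging over $R_t$ gives $V_G\succeq n\Gamma$, with $\Gamma$ as in Lemma C.2.

Fix a piece $S$ and take $S'$ from that lemma. The learner does not know $S'$, but it is determined before batch $t$. We claim that the draws $x_i$ from $S$ satisfy
$$\frac n{|S|}\Gamma+\sum_{i:\,x_i\in S'}\xi_{x_i}\xi_{x_i}^\top\succeq\frac n{2|S|}W(S'). \tag{8}$$
The left side has mean $nW(S')/|S|$. After whitening by this mean, each random summand has norm at most $8M\ell^2/n$. The deterministic term can be split into summands that are equally small. By Fact B.2, (8) fails with probability at most $M\exp(-n/(64M\ell^2))$. Since $\ell=O(\Lambda+\log C_1)$, a union bound over the pieces gives (E5) for large $C_1$.

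Probes in $S'$ have $s_i\le11p_{t-1}(x_i)$. Combining this with $V_G\succeq n\Gamma$ and (8) gives $V\succeq nW(S')/(242|S|)$. For $x\in S'$, therefore,
$$w_t(x)^2\le p_{t-1}(x)^2\,\frac{242\cdot8M\ell^2}{n}\le\frac{CM\ell^2}{n}v_x^2\le\frac{v_x^2}{16}.$$
All of $S'$ is resolved. Summing over the pieces,
$$|U_t|\le2|E|\le|U_{t-2}|/(dq). \tag{9}$$

**Step 5: termination.** Suppose $r\le\lceil\log_2K\rceil$. Since $q\ge q_r$, either $q^{r/2}\ge\kappa$ or $K\le d^2q^{r-h}\max\{q,d\}^h$. In the first case, Step 2 applies. In the second, group the first $r-1$ batches into $h$ pairs and at most one single batch. By (7) and (9),
$$|U_{r-1}|\le\frac{K}{q^{r-1-h}\max\{q,d\}^h}\le d^2q\le n .$$
So $U_r=\emptyset$ by Step 3. If $r>\lceil\log_2K\rceil$, then (7) and $q\ge2$ leave at most two arms before batch $\lceil\log_2K\rceil$, and Step 3 again applies. ∎

## D Proofs of Variance Estimation: Lower Bound

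### D.1 A Search Problem

*Overview.* The noise at a setting grows with its squared distance from a hidden setting. The hidden setting is a word whose successive symbols act at successively smaller scales. We show that a batch uncovers at most one more symbol. We then place about $d$ independent searches in a single quadratic form.

Given a finite set $\mathcal W$, a map $F:\mathcal W\to\mathbb R^D$ and $\sigma_0>0$, put
$$v_a(\omega)=\sigma_0^2+\|F(\omega)-F(a)\|^2 .$$
A hidden word $a$ is uniform on $\mathcal W$, and a pull of $\omega$ returns $\mathcal N(\mu,v_a(\omega))$. Let $\mathbb P_\mu$ be the joint law of $a$ and the transcript of an algorithm. Given *surrogate variances* $\tilde v_{a,t}(\omega)$ for $t\le r$, let $\mathbb Q_\mu$ be the law when batch $t\le r$ uses $\tilde v_{a,t}$ instead. Batch $r+1$, if there is one, uses $v_a$ under both laws.

**Lemma D.1.** *Let $m\ge16$ be a power of 16, and let $4\le J\le m$. Let $q$ be either 1 or a power of 16 with $q\ge J$. There are $\mathcal W,F,\sigma_0$ with $D=(m+4)(6+\frac12\log_2m)$, and surrogates $\tilde v_{a,t}\ge J\sigma_0^2$, with the following properties.*

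*(a) If $q=1$, then $|\mathcal W|=m$ and $v_a\le(J+1)\sigma_0^2$. Otherwise $|\mathcal W|=mq^{r-h}\max\{q,m\}^h$ and $v_a\le4Jq^{r/2}\sigma_0^2$. In both cases $v_a(\omega)\ge0.9J\sigma_0^2$ for $\omega\ne a$.*

*(b) Under $\mathbb Q_\mu$, given the first $r$ batches and the algorithm's randomness, each word equals $a$ with probability at most $1/J$.*

*(c) If the algorithm uses at most $r+1$ batches and never more than $N_0:=c_0mq/\log(2q)$ pulls, then $\mathrm{TV}(\mathbb P_\mu,\mathbb Q_\mu)\le0.1$. Here $c_0>0$ is an absolute constant.*

*Proof.* If $q=1$, take $\mathcal W=\{1,\dots,m\}$, $F(\omega)=e_\omega/\sqrt2$, $\sigma_0^2=1/J$ and $\tilde v_{a,t}=1+\sigma_0^2$. Parts (a) and (b) are immediate. The two laws agree unless $a$ is pulled in the first $r$ batches, which has $\mathbb Q_\mu$-probability at most $N_0/m$. This gives (c).

Now let $q\ge16$, and put $\beta=q^{-1/2}\le1/4$.

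**Words.** A word is $\omega=(c_1,g_1,\dots,c_r,g_r,c_{r+1})$, with digits $c_t\in\{0,\dots,Q_t-1\}$ and grid points $g_t\in\{1,\dots,G\}^4$.

- If $q\le m$, take $G=1$, with $Q_t=q$ for odd $t$ and $Q_t=m$ for even $t$.
- If $q>m$, take $G=(q/m)^{1/4}$ and $Q_t=m$ for all $t$.

The number of words is as stated in (a). In both cases,
$$Q_tQ_{t+1}G^4=mq,\qquad\max\{Q_t,Q_{t+1}\}=m,\qquad\beta\|g-g'\|^2\le4/\sqrt m\le1 \tag{10}$$
for all grid points $g,g'$. Set $c_0=0$ and $g_{r+1}=0$. Define the *labels* $\pi_t=c_{t-1}+c_t\bmod m$. The labels determine the digits.

**Embedding.** For $1\le t\le r+1$, let
$$f_t(\omega)=\beta^{t/2}\big(e_{\pi_t}/\sqrt2,\ \sqrt\beta\,g_t\big)\in\mathbb R^{m+4}.$$
For a pair $\omega,a$, let $I_t$ indicate that their $t$-th labels agree, and let $\rho_t=\|g_t(\omega)-g_t(a)\|^2$. Then
$$D_t:=\|f_t(\omega)-f_t(a)\|^2=\beta^t(1-I_t+\beta\rho_t)\in\{0\}\cup[\beta^{t+1},2\beta^t].$$
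Split $\mathbb R^D$ into $B=6+\frac12\log_2m$ blocks of dimension $m+4$. Form $F(\omega)$ by adding each $f_t(\omega)$ into block $t\bmod B$. Put $\sigma_0^2=\beta^{r+1}/J$ and $v^0=\sigma_0^2+\sum_tD_t$.

Sharing blocks barely changes distances. In a given block, let $s$ be the first level with $D_s\ne0$. The later differences in that block have total norm at most $2\beta^{(s+B)/2}\le\zeta\sqrt{D_s}$, where $\zeta=2\beta^{(B-1)/2}$. So the squared norm of the block differs from the sum of its $D_t$ by at most $3\zeta D_s$. Since $3\zeta\le6\beta\,2^{-(B-3)}\le(mq)^{-1/2}$,
$$|v_a(\omega)-v^0|\le(mq)^{-1/2}\sum_tD_t . \tag{11}$$

We have $\sum_tD_t\le8\beta/3$. For $\omega\ne a$ we also have $\sum_tD_t\ge\beta^{r+1}$, because the last level has no grid point. Together with (11) and $(mq)^{-1/2}\le1/16$, this proves (a).

**Surrogates.** Define
$$\tilde v_{a,t}(\omega)=\sigma_0^2+\sum_{s\le t}D_s+\sum_{t<s\le r+1}\beta^s\ \ge\ \beta^{t+1}\ \ge\ J\sigma_0^2 .$$
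This depends only on levels $1,\dots,t$ of $a$. Hence, under $\mathbb Q_\mu$, the levels $t,\dots,r+1$ of $a$ are uniform and jointly independent of its earlier levels and of the choice of batch $t$. Likewise, $c_{r+1}(a)$ is independent of the first $r$ batches. Since $Q_{r+1}\ge J$, part (b) follows.

**One pull.** Fix $t\le r$, a word $\omega$, and the levels of $a$ before $t$. Average over the other levels. By (10), one of any two consecutive digits is uniform modulo $m$. Therefore
$$\mathbb EI_s=\frac1m\ \ (s>t),\qquad\mathbb EI_t\le\frac1{Q_t},\qquad\mathbb E[I_tI_s]\le\frac1{Q_tQ_{t+1}}\ \ (s>t). \tag{12}$$
For $s=t+1$, the last bound holds because the two labels determine $c_t$ and $c_{t+1}$. For $s\ge t+2$, it holds by independence.

Call the pull *lucky* if $I_t=I_{t+1}=1$ and $\rho_t=0$. By (10) and (12), this has probability at most $1/(mq)$.

Write $v=v_a(\omega)$ and $\tilde v=\tilde v_{a,t}(\omega)$. We have
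$$|v^0-\tilde v|\le\sum_{s>t}\beta^s(I_s+4/\sqrt m)\le3\beta^{t+1}. \tag{13}$$
If the pull is not lucky, then $v^0\ge\beta^{t+1}$. By (11) and (13), the numbers $v$, $v^0$ and $\tilde v$ are then within constant factors of each other. In that case,
$$\mathrm{KL}\big(\mathcal N(\mu,\tilde v)\,\|\,\mathcal N(\mu,v)\big)\le\frac{(v-\tilde v)^2}{2v\tilde v}\le\frac C{mq}+C\,\frac{(v^0-\tilde v)^2}{\tilde v^2}.$$

If $I_t=0$, then $\tilde v\ge\beta^t$. If $I_t=1$, then $\tilde v\ge\beta^{t+1}(1+\rho_t)$. With (13), this gives
$$\frac{(v^0-\tilde v)^2}{\tilde v^2}\le C\Big(\frac1m+\sum_{s>t}\beta^{s-t-1}I_s\Big)\Big(\frac1q+\frac{I_t}{(1+\rho_t)^2}\Big).$$
The variable $\rho_t$ is independent of the digits. Since $\mathbb Z^4$ has $O(j^3)$ points of sup-norm $j\ge1$, we have $\mathbb E(1+\rho_t)^{-2}\le C\log(2G)/G^4$. Using (10) and (12),
$$\mathbb E\big[\mathbf 1\{\text{not lucky}\}\,\mathrm{KL}\big]\le\frac{C\log(2q)}{mq}. \tag{14}$$

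**All pulls.** Let $\mathbb P'$ use the surrogate on lucky pulls in the first $r$ batches, and the true variance on all other pulls. By the chain rule, the independence noted above, and (14),
$$\mathrm{KL}(\mathbb Q_\mu\|\mathbb P')\le CN_0\log(2q)/(mq)=Cc_0 .$$
Let $\mathcal L$ be the event that some pull is lucky. Then $\mathbb Q_\mu(\mathcal L)\le N_0/(mq)\le c_0$. The laws $\mathbb P_\mu$ and $\mathbb P'$ agree outside $\mathcal L$, so
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P')\le\mathbb P'(\mathcal L)\le c_0+\mathrm{TV}(\mathbb P',\mathbb Q_\mu).$$
Pinsker's inequality and the triangle inequality now give (c) for small $c_0$. ∎

### D.2 The Hard Instances

Let $k=\lfloor d/4\rfloor$, and let $m$ be the largest power of 16 with $D\le d/2$. For $d\ge320$ we have $m\ge16$ and $m\ge cd/\log d$.

Fix $J$ with $4\le J\le\min\{m,\kappa-1\}$. Let $q$ be the largest power of 16 in $[J,\ q_r/(16J^2)]$, and let $q=1$ if there is none. In either case $q\ge q_r/(256J^3)$. Since $q\le K$,
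$$kN_0\ge\frac{c\,d^2q_r}{J^3\log^2K}. \tag{15}$$

The arms, in $\mathbb R^k\times\mathbb R^k\times\mathbb R^D$, are
$$(e_i,\ se_i,\ sF(\omega)),\qquad 1\le i\le k,\quad s=\pm1,\quad\omega\in\mathcal W .$$
Call $i$ the *group* of the arm. Draw $a_1,\dots,a_k$ independently and uniformly from $\mathcal W$. For $x=(x',x'',x''')$, define
$$x^\top\Sigma^*x=\sigma_0^2\|x'\|^2+\Big\|x'''-\sum_ix''_iF(a_i)\Big\|^2,\qquad\theta^*=(\vartheta,0,0).$$
Then $\Sigma^*\succeq0$, and an arm of group $i$ returns $\mathcal N(\vartheta_i,v_{a_i}(\omega))$.

These instances lie in $\mathcal C(d,K,\kappa)$. The dimension is at most $2k+D\le d$. If $q=1$, there are $2km\le d^2$ arms and the variance ratio is at most $J+1$. If $q>1$, then $16J^2q$ is at most each of the three terms in (2). So there are at most $d^2q^{r-h}\max\{q,d\}^h\le K$ arms, and the ratio is at most $4Jq^{r/2}\le(16J^2q)^{r/2}\le\kappa$.

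**Reduction to one group.** Fix $\vartheta$. Suppose that, on these instances, an algorithm is correct within $kN_0/10$ samples with probability at least $0.9$. Make it abort before any batch that would exceed this total. Averaging over the hidden words, some group $i$ then receives at most $N_0/10$ pulls in expectation. Make the algorithm also abort before exceeding $N_0$ pulls in that group. By Markov's inequality, it is still correct with probability at least $0.8$.

The other groups are independent of $a_i$ and can be simulated with internal randomness. The truncated algorithm is therefore an algorithm for the search problem of Lemma D.1, with $a=a_i$ and at most $N_0$ pulls.

### D.3 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* Take $J=4$ and $\vartheta=0$. Suppose $N_r\le kN_0/10$, and apply the reduction. Every word other than $a_i$ has variance at least $3.6\sigma_0^2$. So whenever (1) holds, the smallest estimated variance in group $i$ identifies $a_i$. This happens with probability at least $0.8$. By Lemma D.1(b) and (c), the probability is at most $1/4+0.1$, a contradiction. Now apply (15). ∎

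*Proof of Proposition 3.3.* Put $q'=\min\{\kappa^2,K/M\}^{1/r}$. For the upper bound, run PACE with $q=\max\{2,q'\}$, with $M$ in place of $d^2$, without (V) or line 4, and with $u_t=4w_t$. Steps 1–3 of Appendix C.2 then use only linearity. They give termination when $q^{r/2}\ge\kappa$ or $K\le Mq^r$, and in any case within $\lceil\log_2K\rceil$ batches.

For the lower bound, take $m=16$, $J=4$ and $k=\lfloor M/162\rfloor$. Choose $q$ as in Appendix D.2, with $q'$ in place of $q_r$. Now $D=160$. Give the arm $(i,\omega)$ mean zero and features $e_i\otimes(1,F(\omega),\|F(\omega)\|^2)$. Its variance $v_{a_i}(\omega)$ is linear in these features. There are $16kq^r\le K$ arms, and the variance ratio is at most $\kappa$. The preceding proof gives the lower bound $kN_0/10\ge cMq'/\log K$. ∎

## E Proofs for Estimation and Identification

### E.1 Lower Bound

*Proof of Theorem 4.1.* Use the instances of Appendix D.2 with $J=20000L$. The hypothesis on $L$ ensures that $J\le\min\{m,\kappa-1\}$. Put
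$$\Delta^2=J\sigma_0^2/(250N_0),\qquad\vartheta=(-\Delta,\dots,-\Delta),\qquad z_i=(e_i,0,0).$$
For EST and LS, let $\mathcal Z=\{z_1,\dots,z_k\}$, with $\varepsilon=\Delta/2$ and $\alpha=0$. For BAI, add the zero vector to $\mathcal Z$.

The uniform design on the $2k$ arms $(e_i,se_i,sF(a_i))$ has $A(\lambda)\succeq\sum_iz_iz_i^\top/(k\sigma_0^2)$, since the cross terms cancel over $s$. For all three objectives, therefore,
$$\psi^*\le4k\sigma_0^2/\Delta^2=1000kN_0/J,\qquad\text{so}\qquad L\psi^*\le kN_0/20 .$$

Suppose $P\le kN_0/20$. The reduction yields a group $i$ and a truncated algorithm. Let $\mathcal E$ be the event that it returns an answer that is correct for $\vartheta$. Then $\mathbb P_{-\Delta}(\mathcal E)\ge0.8$. Changing $\vartheta_i$ to $+\Delta$ preserves the smallest gap and makes every such answer wrong. Hence $\mathbb P_{+\Delta}(\mathcal E)\le0.1$.

Now compare the surrogate laws. In the first $r$ batches, every variance is at least $J\sigma_0^2$. In the last batch, a pull has variance at least $0.9J\sigma_0^2$ unless it hits $a_i$. By Lemma D.1(b), this has probability at most $1/J$. The chain rule gives
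$$\mathrm{KL}(\mathbb Q_{-\Delta}\|\mathbb Q_{+\Delta})\le2\Delta^2N_0\Big(\frac1{0.9J\sigma_0^2}+\frac1{J\sigma_0^2}\Big)\le0.02 .$$
By Pinsker's inequality and Lemma D.1(c), $\mathrm{TV}(\mathbb P_{-\Delta},\mathbb P_{+\Delta})\le0.3$. This contradicts the two bounds on the probability of $\mathcal E$. So $P>kN_0/20$, and (15) completes the proof. ∎

### E.2 Upper Bound

*Proof of Theorem 4.2.* Run PACE with confidence $\delta/2$ and condition on (1).

(i) We have $v_x\le2\widehat v_x\le3v_x$. Let $\lambda$ be an optimal design for the variances $2\widehat v_x$, and let $\widehat\psi\le3\psi^*$ be its value. By Carathéodory's theorem, we may take $\lambda$ supported on at most $M+1$ arms. Pull each $x$ exactly $\lceil2\widehat\psi\lambda_x\log(4|\mathcal Z|/\delta)\rceil$ times, and use least squares with weights $1/(2\widehat v_x)$. Each $z^\top(\widehat\theta-\theta^*)$ is a centered Gaussian with variance at most $\varepsilon^2/(2\log(4|\mathcal Z|/\delta))$. A union bound gives failure probability at most $\delta/2$. The batch has at most $6\psi^*\log(4|\mathcal Z|/\delta)+M+1$ pulls.

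(ii) We use the following guarantee from [1, Theorem 4.2 and Appendices E–F]. Suppose that all gaps are at most 2, and that H-RAGE is supplied with estimates satisfying $v_x/\widehat\sigma_x^2\in[1/2,3/2]$ for all $x$. Then, with probability at least $1-\delta/2$, it returns the correct answer within $H$ elimination phases, using $O(\psi^*H\log(H|\mathcal Z|/\delta)+d^2H)$ samples. Each phase is one batch. By (1), the values $\widehat\sigma_x^2=4\widehat v_x/3$ satisfy the hypothesis. Adding the cost from Theorem 3.1 proves the claim. ∎
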